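# Degree Bounds on Polynomial Control Lyapunov Functions for Reach-While-Stay Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the degree that a polynomial control Lyapunov function (CLF) needs in order to certify that a switched linear system reaches a ball of radius $\sigma$ while staying in a convex safe set. For every $\alpha<1$, we give an open set of planar two-mode systems that have a smooth homogeneous CLF, yet whose polynomial CLFs all have degree $\Omega(\sigma^{-\alpha})$ and $\Omega(\sigma^{-\alpha})$ monomials. This range of exponents is optimal for such systems. In any dimension, a smooth, even, homogeneous CLF that separates the initial set from the unsafe set yields polynomial CLFs of degree $O(\sigma^{-\rho})$ for some $\rho<1$. For a two-parameter family and large safe sets, we locate the threshold between bounded degree and power growth. On the hard examples, any degree that beats $1/\sigma$ by a power makes the dwell time bound of Ravanbakhsh and Sankaranarayanan exponentially small in a power of $1/\sigma$. These examples have no real-analytic CLF for stabilization, even locally.

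## I. Introduction

This paper asks how large a polynomial certificate for a *reach-while-stay* (RWS) property must be. The property requires a controller to steer every state of an initial set $I$ to a goal $G$ without leaving a safe set $S$. Ravanbakhsh and Sankaranarayanan [1] obtain such controllers for switched systems from polynomial CLFs. They fix a template and find its coefficients by counter-example guided inductive synthesis (CEGIS). The CLF then gives a switching rule and a formula for a minimum dwell time. They list the template as a source of incompleteness, and their iteration bound is exponential in its number of coefficients.

One might expect a fixed template to suffice when the modes are linear and a smooth CLF exists, since such a plant looks the same at every scale. This fails already for

$$\dot x=10x-uy,\qquad \dot y=x+10uy,\qquad u\in\{-1,1\}.\tag{1}$$

This plant has a smooth homogeneous CLF, and one switch is enough to make any state converge to the origin. Nevertheless, every polynomial CLF for a goal of radius $\sigma$ has degree $\Omega(\sigma^{-0.99})$. The template must therefore grow exponentially with the number of digits in the goal radius.

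The cause is a sector that trajectories must cross, and in which neither mode does better than an expanding spiral. Every CLF is then small on long, wide lobes. We show that a polynomial with this property grows slowly at small scales unless its degree is high. This is incompatible with attaining its minimum in a small goal.

Our contributions are as follows. (A) We prove the lower bound $\Omega(\sigma^{-\alpha})$, for every $\alpha<1$, on an open set of planar two-mode plants. It holds for all convex safe sets and also covers sparse templates. (B) We find where power growth begins within a two-parameter family. (C) We prove an upper bound $O(\sigma^{-\rho})$, with $\rho<1$, for every switched linear plant with a smooth, even, homogeneous CLF that fits the safe set. (D) We show that, on the hard plants, a decrease margin or certified dwell time that is polynomial in $\sigma$ requires degree $\sigma^{-1+o(1)}$.

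### A. Related Work

*Verification:* Sufficiently smooth, exponentially stable systems have polynomial Lyapunov functions on bounded regions [3]. Without exponential stability, they may fail to exist globally [4] or locally [5].

The closest result is due to Liu and Fitzsimmons [6]. They give a stable planar homogeneous *cubic* field with no local analytic Lyapunov function, by constraining the logarithmic derivative of a positive form. The same constraint underlies our threshold. Our modes are linear, and our bounds are quantitative. They apply when a ball around the origin is exempt from the decrease condition, so that the leading-term argument of [6] is unavailable.

Zhao, Zhao and Gan [7] prove degree bounds exponential in a Lipschitz-to-decay ratio, for a sequence of nonlinear systems in dimension at least eight. Here the plant is fixed and only the goal changes.

*Synthesis:* Artstein [8] showed that a smooth CLF gives a continuous relaxed feedback, a device we use in the lower bound. Polynomial templates for CLFs are motivated in [2] by the converse theorem of [3]. That theorem needs a closed loop that is smooth at the origin, and our examples show that stabilizability cannot replace this hypothesis. Ahmadi and El Khadir [9] introduced the rational certificates that we return to in Section V.

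*Switched Systems:* A linear system that is asymptotically stable under arbitrary switching always has a polynomial Lyapunov function, although the degree is unbounded over all systems [10], [11]. Under controlled switching, minima of quadratic forms suffice [12], while convex CLFs need not exist [13]. Non-convexity does not rule out polynomials. We know of no earlier degree bounds of the kind proved here in terms of the goal radius.

*Approximation:* Our analytic tools are classical: the equilibrium potential of an interval [14], Müntz's distance formula [15], and entire functions of small order [16]. The link between homogeneous polynomials in the plane and logarithmic potentials appears in work of Varjú [17] and of Benko and Kroó [18].

## II. Preliminaries

We write $\mathcal B_r$ for the closed ball of radius $r$ about the origin, and $\operatorname{osc}_I V=\max_IV-\min_IV$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the plant and the exponent $\alpha$, and in upper bounds on $S$ and the given gauge. They never depend on $\sigma$ or on the polynomial under discussion. We put $\ell_\sigma=1+\log(1/\sigma)$.

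*System Model:* A plant has a finite set of modes $Q$, with dynamics $\dot{\mathbf x}=f_q(\mathbf x)=A_q\mathbf x$ on $\mathbb R^n$. We write $\dot V_q=\nabla V\cdot f_q$ and $\ddot V_q=\nabla\dot V_q\cdot f_q$.

*Specification:* As in the experiments of [1], the initial set and the goal are balls. By scaling, we take $I=\mathcal B_1$ and $G=\mathcal B_\sigma$ with $0<\sigma<1$. Throughout, $S$ is compact and convex, and $I\subset\operatorname{int}S$.

**Definition 1 (CLF [1]).** A *CLF* is a polynomial $V$ for which there are $\beta$ and $\epsilon_Q>0$ with

$$V>\beta\ \text{ on }\partial S,\qquad V<\beta\ \text{ on }I\setminus G,\qquad \min_q\dot V_q<-\epsilon_Q\ \text{ on }S\setminus G.\tag{2}$$

Let $\epsilon_1>0$ be an upper bound for all $\ddot V_q$ on $S\setminus G$. The dwell time certified in [1] is $(1-1/\lambda)\epsilon_Q/\epsilon_1$, where $\lambda>1$ is a parameter of the switching rule. We measure the margin and the certified dwell time by

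$$\bar\epsilon=\frac{\epsilon_Q}{\operatorname{osc}_IV},\qquad \bar\delta=\min\Big\{1,\frac{\epsilon_Q}{\epsilon_1}\Big\}.$$

**Definition 2 (Gauge).** A *gauge* is a function $N$ that is positive and $C^2$ away from the origin, satisfies $N(t\mathbf x)=|t|N(\mathbf x)$ for all real $t$, and has $\min_q\dot N_q(\mathbf x)<0$ for $\mathbf x\ne0$. It *fits* $S$ if $\max_IN<\min_{\partial S}N$.

A gauge that fits $S$ satisfies (2) for every $\sigma$, but it is not a polynomial.

**Problem 1.** Given a plant with a gauge that fits $S$, how fast must the degree of a CLF grow as $\sigma\to0$?

## III. Lower Bounds for Switched Systems

Identify the plane with $\mathbb C$. Fix $a>0$, $b\ge0$ and $0<\gamma<\pi$, and write each state as $z=x+ye^{i\gamma}$ with $x,y$ real. The plant $\Psi(a,b,\gamma)$ has the two linear modes

$$f_1(z)=(a+i)z,\qquad f_2(z)=(a+i)\,(bx-ye^{i\gamma}).$$

Mode 1 is an unstable focus. Mode 2 is a saddle when $b>0$. System (1) is $\Psi(10,1,\pi/2)$.

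**Lemma 1.** Every plant $\Psi(a,b,\gamma)$ has a gauge that fits each $S$ whose interior contains $\mathcal B_{e^{(a+1)\pi}}$.

### A. Size of a Control Lyapunov Function

Our exponent is a root of an explicit function. For $s>0$ and $0\le\alpha<1$, let

$$R(s)=\frac{|1+s^2e^{i\gamma}|\;e^{-a\arg(1+s^2e^{i\gamma})}}{|1-s^2|},\qquad \Phi(\alpha)=\int_0^\infty\frac{R(s)^\alpha-1}{s^2}\,ds.$$

**Lemma 2.** If $a\tan(\gamma/2)>1$, then $\Phi$ has a unique root $\alpha_*\in(0,1)$ and is negative on $(0,\alpha_*)$. For fixed $\gamma$, we have $\alpha_*\to1$ as $a\to\infty$.

**Theorem 1.** Let $a\tan(\gamma/2)>1$, $b\ge0$ and $0<\alpha<\alpha_*$. There is $c>0$ such that, for all $S$ and $\sigma$, every CLF for $\Psi(a,b,\gamma)$ has degree at least $c\sigma^{-\alpha}$. Moreover, it has at least $c\sigma^{-\alpha}$ nonzero homogeneous components.

The theorem assumes nothing about the coefficients or the margin. Its second statement shows that a few well-chosen monomials of very high degree do not help.

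**Corollary 1.** For each $\alpha\in(0,1)$, there is a nonempty open set of pairs of real $2\times2$ matrices with the following properties.

1. The plant has a gauge.
2. Every CLF has degree $\Omega(\sigma^{-\alpha})$ and $\Omega(\sigma^{-\alpha})$ monomials.
3. No function $V$ that is real-analytic near the origin satisfies $V>V(0)$ and $\min_q\dot V_q<0$ on a punctured neighborhood of the origin.

### B. Threshold

The hypothesis of Theorem 1 cannot be relaxed, except possibly to allow equality.

**Theorem 2.** Let $a\tan(\gamma/2)<1$, and let $b\ge0$ be sufficiently small. Then one product of positive definite quadratic forms is a CLF for $\Psi(a,b,\gamma)$ for all $\sigma$, provided that $S$ contains a sufficiently large ball.

For $b=0$ and large $S$, the curve $a\tan(\gamma/2)=1$ thus separates bounded degree from power growth.

## IV. Constructing CLFs

### A. Matching the Exponent

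Direct approximation of a gauge costs degree $O(1/\sigma)$. A CLF only has to imitate the level sets of the gauge, and this freedom always saves a power of $\sigma$.

**Theorem 3.** Consider a switched linear plant, in any dimension, with a gauge that fits $S$.

1. There is $\rho<1$ such that, for every $\sigma$, some CLF has degree at most $C\sigma^{-\rho}$.
2. For every $\sigma$, some CLF of degree at most $C/\sigma$ has $\bar\epsilon\ge c\sigma^2$ and $\bar\delta\ge c\sigma^4$.

Theorems 1 and 3 settle the worst-case exponent in Problem 1. Its supremum over all plants with a fitting gauge is one, and no such plant attains it.

### B. Margin and Dwell Time

On the hard plants, the saving in Theorem 3(1) destroys the margin.

**Theorem 4.** Under the hypotheses of Theorem 1, every CLF of degree $d\le1/\sigma$ satisfies

$$\max\{\bar\epsilon,\bar\delta\}\le C\sigma^{-3}\exp\!\big(-c\,(d\sigma)^{-\alpha/(1-\alpha)}\big).\tag{3}$$

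Hence, for each $k>0$, there is $c_k>0$ such that every CLF with $\bar\epsilon\ge\sigma^k$ or $\bar\delta\ge\sigma^k$ has degree at least $c_k\,\sigma^{-1}\ell_\sigma^{-(1-\alpha)/\alpha}$.

For $k>4$ and $S$ as in Lemma 1, Theorem 3(2) matches this bound up to the logarithmic factor. Theorem 4 concerns the dwell time certified by the formula of [1]. The actual time between switches may be longer.

## V. Example and Discussion

For system (1), Appendix B shows that $\alpha_*>0.99$. With $S$ as in Lemma 1 and $\sigma\to0$, we obtain the following comparison.

| Certificate | Size | Certified dwell time $\bar\delta$ |
|---|---|---|
| Polynomial of least degree | degree between $c\sigma^{-0.99}$ and $C\sigma^{-\rho}$, with $\rho<1$ | at most $\exp(-\sigma^{-c})$ |
| Polynomial of least degree with $\bar\delta\ge\sigma^5$ | degree $\sigma^{-1+o(1)}$ | at least $\sigma^5$ |
| $\log N$, for the gauge of Lemma 1 | independent of $\sigma$ | at least $c$ |

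The last row holds because the Lie derivatives of $\log N$ depend only on the direction of the state.

*Control:* The control task itself is easy. For $b>0$, use mode 2 on its stable line and mode 1 elsewhere. Every trace from $I$ then stays in $\mathcal B_{e^{a\pi}}$, switches at most once after time zero, and converges to the origin.

*Rational Templates:* The construction of [9] avoids the growth in degree. Approximate $N^2$ in $C^1$ on the unit sphere by an even polynomial, and homogenize it. The result has the form $p(\mathbf x)/\|\mathbf x\|^{2k}$ and satisfies (2) for every $\sigma$. This template is still linear in its unknown coefficients, as CEGIS requires.

## VI. Conclusion

For switched linear plants with a fitting gauge, the worst-case degree of a polynomial RWS certificate has exponent one in $1/\sigma$. Two modes in the plane come arbitrarily close to this exponent, and sparse templates do not avoid the lower bound. We have not determined the exact exponent of an individual hard plant, the threshold for general $b>0$, or the growth for plants without a gauge.

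## Appendix A: Proofs

We use four classical facts. Let $X$ be the cosine of an angle drawn uniformly from $(0,\pi)$. Note that $\Pr(1/|X|>t)\le1/t$ for $t>0$.

- **Equilibrium potential [14].** For $\zeta\in\mathbb C$, we have $\mathbb E\log|X-\zeta|=\log|\zeta+\sqrt{\zeta^2-1}|-\log2$, with the root chosen to make the modulus at least one. The modulus equals one for $\zeta\in[-1,1]$.
- **Chebyshev [15].** A real polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^d$ at every real $t$ with $|t|\ge1$.
- **Müntz [15].** For a finite set $\mathcal J$ of nonnegative integers and an integer $k\ge0$, the distance in $L^2[0,1]$ from $t^k$ to the span of $\{t^j:j\in\mathcal J\}$ is $(2k+1)^{-1/2}\prod_{j\in\mathcal J}|k-j|/(k+j+1)$.
- **Kellogg [19].** A real polynomial $P$ of degree at most $d$ satisfies $\max_{\mathcal B_r}\|\nabla P\|\le(d^2/r)\max_{\mathcal B_r}|P|$.

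### Proof of Lemma 1

Write $z=re^{i\theta}$ and $U=\log r-a\theta$. Then $\dot\theta=\operatorname{Im}(\dot z/z)$ and $\dot U=\operatorname{Re}((1+ia)\dot z/z)$. In mode 1, this gives $\dot\theta=1$ and $\dot U=0$. In mode 2, it gives $\dot\theta=\omega(\theta)$ and $\dot U=\nu(\theta)$, where

$$\begin{aligned}r^2\omega&=bx^2-y^2+\big((b-1)\cos\gamma-a(1+b)\sin\gamma\big)xy,\\ r^2\nu&=(1+a^2)(1+b)\,xy\sin\gamma.\end{aligned}\tag{4}$$

Let $N=re^{g(\theta)}$ with $g$ smooth and $\pi$-periodic, and put $p=g'$. The derivatives of $\log N$ in the two modes are

$$a+p\qquad\text{and}\qquad\nu+(a+p)\omega.\tag{5}$$

Call $(\theta,p)$ *good* if one of these is negative. The good pairs form an open set, and $N$ is a gauge exactly when the graph of $g'$ is good.

Since $\omega(\gamma)=-1$, both $\omega$ and $\nu$ are negative on some arc $J=(\gamma,\gamma_1)$ with $\gamma_1<\pi$. On $J$, every value of $p$ is good. Take $p$ to be $-a-1$ plus a nonnegative smooth bump supported in $J$ modulo $\pi$, scaled so that $p$ has mean zero. This gives a gauge. As $g'\ge-a-1$, we have $\max g-\min g\le(a+1)\pi$, so the gauge fits $S$. ∎

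### Proof of Lemma 2

We have $R(s)=1+O(s^2)$ near zero and $R(s)\to e^{-a\gamma}$ at infinity. Near $s=1$, $R(s)$ has order $1/|s-1|$. Thus $\Phi$ is finite and convex on $[0,1)$, vanishes at $0$, and tends to $+\infty$ at $1$.

Integration by parts gives

$$\int_0^\infty\frac{\log(1+s^2e^{i\gamma})}{s^2}\,ds=\pi e^{i\gamma/2},\qquad\int_0^\infty\frac{\log|1-s^2|}{s^2}\,ds=0.$$

Also, $\log R=\operatorname{Re}[(1+ia)\log(1+s^2e^{i\gamma})]-\log|1-s^2|$. By monotone convergence,

$$\Phi'(0^+)=\int_0^\infty\frac{\log R(s)}{s^2}\,ds=\pi\Big(\cos\frac\gamma2-a\sin\frac\gamma2\Big).$$

This is negative exactly when $a\tan(\gamma/2)>1$, which proves the first claim. As $a\to\infty$, $R(s)$ decreases to zero for each $s\ne1$. Hence $\Phi(\alpha)\to-\infty$ for each fixed $\alpha\in(0,1)$, and $\alpha_*\to1$. ∎

### Proof of Theorem 1

On the double sector $\Sigma=\{\pm re^{i\theta}:r\ge0,\ 0\le\theta\le\gamma\}$, define $\phi(\pm re^{i\theta})=re^{-a\theta}$. For a nonzero real polynomial $P$ on the plane, put

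$$M(r)=\max\{|P(z)|:z\in G\cup[-r,r]\},\qquad M_0=\max_G|P|>0.$$

The dynamics enter only through the next lemma.

**Lemma 3.** Let $V$ be a CLF for $\Psi(a,b,\gamma)$, and let $P=V-\min_GV$. Then $P\ge0$ on $I$. Moreover, $|P(z)|\le M(\phi(z))$ for all $z\in\Sigma$ with $\phi(z)\le1$.

*Proof.* Put $Z=S\setminus\operatorname{int}G$ and $w_q=\max\{0,-\dot V_q\}$. Consider the locally Lipschitz field $f=w_1f_1+w_2f_2$. On $Z$,

$$\nabla V\cdot f=-w_1^2-w_2^2\le-\epsilon_Q^2.$$

So no trajectory of $f$ stays in $Z$ forever, in either direction of time.

If $z\in S\setminus G$ and $V(z)\le\beta$, the forward trajectory of $z$ cannot reach $\partial S$. It therefore reaches $G$, and $P(z)\ge0$. In particular, $P\ge0$ on $I$.

Let $\Sigma^+$ be the half of $\Sigma$ with the plus sign. The argument for the other half is identical. We record three facts about $f$ on $Z$.

- In $\Sigma^+$, we have $\dot U=w_2\nu\ge0$ by (4).
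- On the ray $\theta=0$, we have $\dot\theta=w_1+bw_2>0$. For $b=0$ this holds because $f_2$ vanishes on the ray, which forces $w_1>0$.
- On the ray $\theta=\gamma$, we have $f_2=-f_1$, so $\dot\theta=w_1-w_2=-\dot V_1\ne0$. The ray meets $Z$ in a segment, so $\dot\theta$ has constant sign there.

The trajectory from $z=1$ enters $\Sigma^+$ and satisfies $r\ge e^{a\theta}$ while it remains there. To reach $G$, it must first hit the ray $\theta=\gamma$. The constant sign is therefore positive. On its way, this trajectory meets every ray of $\Sigma^+$ inside $S$. By convexity, $S$ contains the lobe $T=\{z\in\Sigma^+:\phi(z)\le1\}$.

Now follow a point $z\in T\setminus G$ backward in time. While it is in $\Sigma^+$, $\phi$ does not increase, so it remains in $T$. It cannot exit through $\theta=\gamma$. Hence it reaches a point $z'$ of $\partial G$, or a point $z'$ of the real segment $(\sigma,\phi(z)]$. In both cases $V(z)\le V(z')\le\beta$, and so

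$$0\le P(z)\le P(z')\le M(\phi(z)).$$

For $z\in G$ the claim is immediate. ∎

*Averaging along lines.* For a polynomial $p$ in one variable and $\tau>0$,

$$\log|p(0)|\le\mathbb E\log|p(\tau/X)|.\tag{6}$$

Indeed, if $p(0)\neq0$, each factor $1-s/s_j$ of $p/p(0)$ contributes $\mathbb E\log|X-\tau/s_j|-\mathbb E\log|X|\ge0$. The contribution is zero for a real root with $|s_j|\ge\tau$. It is $\log(2+\sqrt3)>1$ for a root at $\tau/2$.

Let $P$ be any real polynomial on the plane, of degree at most $d$. Fix $\eta\in(0,1)$ and put $\xi(s)=(1+s^2e^{i\gamma})/(1-s^2)$. For real $t$, apply (6) with $\tau=\eta$ to the polynomial $(1-s^2)^dP(t\xi(s))$. Since $\mathbb E\log|1-\eta^2/X^2|=0$, we get

$$\log|P(t)|\le\mathbb E\log|P(t\,\xi(\eta/X))|.\tag{7}$$

The random point in (7) lies in $\Sigma$. Its $\phi$-value is $|t|Y$, where $Y=R(\eta/|X|)$.

Next put $c_\gamma=1/\sin(\gamma/2)$. For any point $z$, (6) also gives

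$$\log|P(z)|\le\mathbb E\log\big|P\big(z+c_\gamma|z|e^{i\gamma/2}/X\big)\big|.\tag{8}$$

The random point in (8) lies in $\Sigma$, because $\Sigma$ contains the disc of radius $|s|/c_\gamma$ about $se^{i\gamma/2}$. Its $\phi$-value is at most $2c_\gamma|z|/|X|$.

*Choice of $\eta$.* The variable $\eta/|X|$ has density $2\eta/(\pi s\sqrt{s^2-\eta^2})$ on $(\eta,\infty)$. Hence

$$\frac\pi{2\eta}\big(\mathbb EY^\alpha-1\big)=\int_\eta^\infty\frac{R(s)^\alpha-1}{s\sqrt{s^2-\eta^2}}\,ds\longrightarrow\Phi(\alpha)<0\qquad(\eta\to0).$$

Here the interval $(\eta,2\eta)$ contributes $O(\eta)$, and dominated convergence handles the rest. Fix $\eta$ so that

$$\kappa:=\mathbb EY^\alpha<1.$$

The density is bounded near the only singularity $s=1$ of $R$, so $\Pr(Y>t)\le C/t$.

**Lemma 4.** Let $P\not\equiv0$ have degree at most $d$ and a zero in $G$. Suppose that $|P(z)|\le(1+\sigma)M(\phi(z))$ for all $z\in\Sigma$ with $\phi(z)\le1$. Put $H=\log(\max_I|P|/M_0)$. Then

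$$H\le Cd\qquad\text{and}\qquad(1+H)^{1-\alpha}(d\sigma)^\alpha\ge c.\tag{9}$$

In particular, $d\ge c\sigma^{-\alpha}$.

*Proof.* Let $v=\log(|P|/M_0)$ and $h(r)=\log(M(\min\{r,1\})/M_0)$. The function $h$ is nondecreasing, vanishes on $[0,\sigma]$, and is at most $H$. Let $L(t)=\log(2t)$ for $t>1$, and $L(t)=0$ otherwise. The hypothesis, together with Chebyshev's inequality on lines through the origin, gives

$$v(z)\le h(\phi(z))+d\,L(\phi(z))+\sigma\qquad(z\in\Sigma).\tag{10}$$

If a nonnegative random variable $W$ satisfies $\Pr(W>t)\le C_0/t$ for all $t>0$, then

$$\mathbb EL(rW)=\log2\cdot\Pr(rW>1)+\int_1^\infty\Pr(rW>t)\,\frac{dt}t\le2C_0r.\tag{11}$$

*Step 1: growth on the real axis.* For $r\ge\sigma$ we have $\sigma\le dr$. Thus (7), (10) and (11) give $h(r)\le\mathbb Eh(rY)+Cdr$. For $r<\sigma$ this inequality is trivial. Since $0\le h\le H$, it improves to

$$h(r)\le\mathbb Eh(rY)+\min\{H,Cdr\}\le\mathbb Eh(rY)+CH^{1-\alpha}(dr)^\alpha.$$

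The number $K=\sup_{r>0}h(r)/r^\alpha$ is finite, and it satisfies $K\le\kappa K+CH^{1-\alpha}d^\alpha$. As $\kappa<1$, we conclude that

$$h(r)\le CH^{1-\alpha}(dr)^\alpha\qquad(r>0).$$

*Step 2: growth in the plane.* Let $\sigma\le|z|\le1$. Combine (8), (10), (11) and Step 1, and use $\mathbb E|X|^{-\alpha}<\infty$. This gives

$$v(z)\le CH^{1-\alpha}(d|z|)^\alpha+Cd|z|.$$

Because $v(z)\le H$, the last term can be replaced by $\min\{H,Cd|z|\}$ and absorbed into the first. Also $v\le0$ on $G$. Maximizing over $I$ gives $H\le CH^{1-\alpha}d^\alpha$, and hence $H\le Cd$. Outside $I$, Chebyshev's inequality gives $v(z)\le H+dL(|z|)$. Altogether,

$$v(z)\le CH^{1-\alpha}(d|z|)^\alpha+dL(|z|)\qquad\text{for all }z.\tag{12}$$

*Step 3: the zero in $G$.* Choose $z_0,z_1\in G$ with $P(z_0)=0$ and $|P(z_1)|=M_0$. Apply (6) with $\tau=2$ to $P(z_1+s(z_0-z_1))/M_0$, keeping the contribution of the root $s=1$. The random point has modulus at most $5\sigma/|X|$. By (11) and (12),

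$$1\le CH^{1-\alpha}(d\sigma)^\alpha+Cd\sigma.$$

This proves the second inequality in (9) when $d\sigma\le1$. When $d\sigma>1$ it is trivial. Substituting $1+H\le Cd$ gives $d\ge c\sigma^{-\alpha}$. ∎

Lemmas 3 and 4 prove the degree bound in Theorem 1.

*Sparse polynomials.* Let $P=V-\min_GV=\sum_kP_k$ have $m$ nonzero homogeneous components. We show that $P$ can be truncated at degree $O(m\ell_\sigma)$.

Define $\chi>1$ by $\chi^{-3}=\kappa^{1/\alpha}$, and put $\mu_k=\max_{0\le\theta\le\gamma}|P_k(e^{(a+i)\theta})|$. Then $|P_k|\le\mu_k\phi^k$ on $\Sigma$.

For $0<r\le1$ and $0\le\theta\le\gamma$, Lemma 3 bounds the polynomial $t\mapsto P(tre^{(a+i)\theta})$ by $M(r)$ on $[0,1]$. This polynomial has at most $m$ terms. By Müntz's formula, its coefficient of $t^k$ has modulus at most $M(r)$ times

$$\sqrt{2k+1}\,\prod_j\Big(1+\frac{2k+1}{|k-j|}\Big)\le\sqrt{2k+1}\binom{2k+1+m}{m}^2\le C^m\chi^k.$$

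The product runs over the other exponents $j$, and each value of $|k-j|$ occurs at most twice. The last step uses $\binom{l+m}m\le(1+\varepsilon)^l(1+1/\varepsilon)^m$ with $(1+\varepsilon)^4<\chi$. Therefore

$$\mu_kr^k\le C^m\chi^kM(r)\qquad(0<r\le1).\tag{13}$$

Jensen's inequality gives $\mathbb E\log Y\le-3\log\chi$. So (7), applied to $P_k$, gives $|P_k(\pm1)|\le\chi^{-3k}\mu_k$. Summing over $k$ and using (13), we obtain $M(\chi r)\le C^mM(r)$ for $r\le1$. Iteration from $r=\sigma$ gives $M(1)\le M_0e^{Cm\ell_\sigma}$.

Next, (8) and $\mathbb E\log|X|=-\log2$ give $|P_k(z)|\le\mu_k(4c_\gamma|z|)^k$. Put $r_1=1/(8c_\gamma\chi)$. By (13) with $r=1$,

$$|P_k|\le M_0\,e^{Cm\ell_\sigma}\,2^{-k}\qquad\text{on }\mathcal B_{r_1}.$$

Thus, for some $d\le Cm\ell_\sigma$, the tail $E=\sum_{k>d}P_k$ satisfies $|E|\le\sigma M_0/10$ on $\mathcal B_{r_1}$.

Put $r_2=r_1e^{-a\gamma}$. We may assume $\sigma<r_2$, since larger $\sigma$ only affects the constant. Let $z_0\in G$ be a zero of $P$. The polynomial $\tilde P=P-E+E(z_0)$ has degree at most $d$ and vanishes at $z_0$. It differs from $P$ by at most $\sigma M_0/5$ on $\mathcal B_{r_1}$. Let $\tilde M$ be defined from $\tilde P$ as $M$ is from $P$. For $z\in\Sigma$ with $\phi(z)\le r_2$, Lemma 3 gives

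$$|\tilde P(z)|\le\frac{1+\sigma/5}{1-\sigma/5}\,\tilde M(\phi(z))\le(1+\sigma)\tilde M(\phi(z)).$$

Lemma 4 now applies to $\tilde P(r_2z)$ with goal radius $\sigma/r_2$. It gives $m\ell_\sigma\ge c\sigma^{-\alpha}$. Running the argument with a slightly larger exponent below $\alpha_*$ removes the factor $\ell_\sigma$. Finally, $V$ is nonconstant and differs from $P$ only in its constant term, so it has at least $m/2$ nonzero components. ∎

### Proof of Corollary 1

Consider the open set of pairs in which $A_1$ is an unstable focus and $\det A_2<0$. Multiplying a mode by a positive number does not change which functions are CLFs. After such a scaling and a linear change of coordinates, $A_1$ is multiplication by $a+i$.

The matrix $A_1^{-1}A_2$ has negative determinant. After scaling $A_2$, its eigenvalues are $b>0$ and $-1$. A rotation puts the first eigenline on the real axis, and the second then has some angle $\gamma\in(0,\pi)$. The pair has become $\Psi(a,b,\gamma)$.

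The numbers $a$, $\gamma$ and $\Phi(\alpha)$ depend continuously on the pair. So $\Phi(\alpha)<0$ defines an open set, which is nonempty by Lemma 2. On this set, convexity of $\Phi$ gives $a\tan(\gamma/2)>1$ and $\alpha<\alpha_*$.

Lemma 1 gives the first claim. The change of coordinates preserves the degree and the number of homogeneous components, and it turns $I$ and $G$ into ellipses. Replacing them by an inscribed and a circumscribed disc, respectively, changes $\sigma$ by a constant factor. Theorem 1 gives the second claim.

Suppose an analytic $V$ as in the third claim exists, with $V(0)=0$. By the Łojasiewicz inequality [20], a nonnegative continuous subanalytic function on a closed ball that vanishes only at the origin is at least $c|z|^k$ for some $k$. Apply this to $V$ and to $-\min_q\dot V_q$. It follows that a Taylor polynomial of $V$ of high order has the same two sign properties on a smaller ball. Take that ball as $S$, take a sufficiently small ball as $I$, and rescale. One polynomial is then a CLF for every $\sigma$, contradicting the second claim. ∎

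### Proof of Theorem 2

First let $b=0$, and put $a_0=\cot(\gamma/2)>a$. The map

$$w(\zeta)=\frac{\zeta-1}{e^{i\gamma}-e^{-i\gamma}\zeta}$$

sends the unit disc onto the upper half-plane, with $w(0)=e^{i(\pi-\gamma)}$ and $w(e^{2i\theta})=y/x$. Define $F=-ia_0+c_\gamma\sqrt w$, with the root in the first quadrant. Then $\operatorname{Re}F>0$ and $F(0)=1$. The function $F$ extends continuously to the unit circle except at $e^{2i\gamma}$.

For $\gamma-\pi<\theta<\gamma$, put $p_0(\theta)=\operatorname{Im}F(e^{2i\theta})$, and set $p_0(\gamma)=-a_0$. We check that the graph of $p_0$ is good in the sense of (5).

On $[0,\gamma]$ we have $p_0=-a_0$, so mode 1 works. For $\theta<0$, write $y/x=-t$ with $t>0$, so that $p_0=-a_0+c_\gamma\sqrt t$. If $a+p_0<0$, mode 1 works again. Otherwise $a\in[-p_0,a_0]$. By (4), the derivative in mode 2 has the sign of

$$D(a)=(a+p_0)(\cos\gamma+a\sin\gamma-t)-(1+a^2)\sin\gamma.$$

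This expression is affine in $a$, and $D(-p_0)<0$. With $j=1+2\cos\gamma\in(-1,3)$,

$$D(a_0)=c_\gamma\big(\sqrt t\,(j-t)-\sqrt{j+1}\big).$$

This is clearly negative for $t\ge j$. For $0<t<j$ it is negative because $t(j-t)^2\le4j^3/27<j+1$. Hence $D(a)<0$.

Now consider the compact arc $[\gamma_1-\pi,\gamma]$, whose complement modulo $\pi$ is the arc $J$ from the proof of Lemma 1. Choose $\varepsilon>0$ small, and then $r_0<1$ close to one. The function

$$p_1(\theta)=\operatorname{Im}F\big(r_0e^{2i(\theta-\varepsilon)}\big)$$

is then uniformly close to $p_0$ on this arc, so its graph is good there. On $J$ every value is good. Thus the whole graph of $p_1$ is good.

By the Herglotz representation, $F(\zeta)$ is an average of the functions $(1+u\zeta)/(1-u\zeta)$ with respect to a probability measure on $|u|=1$. Hence $p_1$ is an average, over $|u|=r_0$, of

$$\operatorname{Im}\frac{1+ue^{2i\theta}}{1-ue^{2i\theta}}=\frac d{d\theta}\log|1-ue^{2i\theta}|.$$

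Approximate it uniformly by an equally weighted average over points $u_1,\dots,u_k$, closely enough that the graph stays good. Put

$$V(z)=\prod_{l=1}^k|\bar z-u_lz|^2.$$

Each factor is a positive definite quadratic form, and $V^{1/2k}$ is a gauge. It remains a gauge for small $b>0$, by compactness of the circle. So $V$ satisfies (2) for every $\sigma$ once $S$ contains a large ball. ∎

### Proof of Theorem 3

*Part 1.* We approximate $N^2$ by a maximum of quadratic forms, and then replace the maximum by a polynomial.

For unit vectors $e$ and $\mathbf x$, let $\Delta^2=1-(e\cdot\mathbf x)^2$. Taylor's theorem, Euler's identity and evenness give $|N(\mathbf x)^2-(\nabla N(e)\cdot\mathbf x)^2|\le C_0\Delta^2$. Define

$$K_e(\mathbf x)=(\nabla N(e)\cdot\mathbf x)^2-(C_0+1)\big(\|\mathbf x\|^2-(e\cdot\mathbf x)^2\big).$$

The gradients of $K_e$ and $N^2$ agree at $\pm e$. On the unit sphere we therefore have

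$$N^2-C\Delta^2\le K_e\le N^2-\Delta^2,\qquad\|\nabla K_e-\nabla N^2\|\le C\Delta.$$

Call $e$ *active* at $\mathbf x\neq0$ if $K_e(\mathbf x)>\vartheta^2N(\mathbf x)^2$. By these estimates and homogeneity, we can make the following choices in order.

- Choose $\vartheta<1$ so close to one that, at each $\mathbf x\ne0$, a single mode $q$ satisfies $\nabla K_e\cdot A_q\mathbf x\le-c\|\mathbf x\|^2$ for all active $e$.
- Choose $\vartheta_1\in(\vartheta,1)$ with $\vartheta_1\min_{\partial S}N>\max_IN$.
- Choose a finite set $\mathcal E$ of unit vectors with $\max_{e\in\mathcal E}K_e\ge\vartheta_1^2N^2$ everywhere.
- Choose $B\ge1$ with $K_e\ge-B^2N^2$ for all $e$.
- Choose $\rho\in(0,1)$ so close to one that $B^\rho\cos(\pi\rho/2)\le\vartheta^\rho$.

Consider the entire function $\Pi(t)=\prod_{j\ge1}(1+tj^{-2/\rho})$, and put $\tau=\pi/\sin(\pi\rho/2)$. As $s\to\infty$, it satisfies the classical estimates [16, Ch. 4]

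$$\log\Pi(s^2)=(\tau+o(1))s^\rho,\qquad\log|\Pi(-s^2)|\le\big(\tau\cos(\pi\rho/2)+o(1)\big)s^\rho.\tag{14}$$

Put $\Lambda=\Lambda_0/\sigma$, where $\Lambda_0$ is a large constant, and $T=(B\Lambda\max_SN)^2$. Let $\Pi_k$ be the Taylor polynomial of $\Pi$ of degree $k=\lceil\log_2\Pi(2T)\rceil=O(\sigma^{-\rho})$. The coefficients of $\Pi$ are nonnegative, so

$$|\Pi-\Pi_k|\le2^{-k}\Pi(2T)\le1\qquad\text{on }[-T,T].$$

Define the following polynomial, of degree at most $2k+2$:

$$V(\mathbf x)=\sum_{e\in\mathcal E}\int_0^{\Lambda^2K_e(\mathbf x)}\Pi_k(t)\,dt.$$

Let $\mathbf x\in S\setminus\operatorname{int}G$, and put $s=\Lambda N(\mathbf x)\ge c\Lambda_0$. For the mode $q$ chosen above,

$$\dot V_q=\Lambda^2\sum_{e\in\mathcal E}\Pi_k(\Lambda^2K_e)\;\nabla K_e\cdot A_q\mathbf x.$$

Every active term is negative. By (14), one active term has weight $\Pi_k(\Lambda^2K_e)\ge\exp((\tau\vartheta_1^\rho-o(1))s^\rho)$. For an inactive term, the argument of $\Pi_k$ lies in $[-B^2s^2,\vartheta^2s^2]$. On this interval, (14) and the choice of $\rho$ give $|\Pi_k|\le\exp((\tau\vartheta^\rho+o(1))s^\rho)$.

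The error terms tend to zero as $s\to\infty$, uniformly in $\sigma$ and $\mathbf x$. Also, $|\nabla K_e\cdot A_q\mathbf x|\le C\|\mathbf x\|^2$ for all $e$. Since $\vartheta_1>\vartheta$, we get $\dot V_q(\mathbf x)<0$ once $\Lambda_0$ is large. Compactness supplies $\epsilon_Q>0$.

Integrating the same estimates gives, as $\Lambda\to\infty$,

$$\min_{\partial S}V\ge\exp\!\big((\tau-o(1))(\vartheta_1\Lambda\min_{\partial S}N)^\rho\big),\qquad\max_IV\le\exp\!\big((\tau+o(1))(\Lambda\max_IN)^\rho\big).$$

For large $\Lambda_0$, the first bound exceeds the second by the choice of $\vartheta_1$. This supplies $\beta$.

*Part 2.* The function $N^2$ has a Lipschitz gradient. By the simultaneous approximation theorem [21], a compactly supported function with Lipschitz gradient can be approximated in $C^1$ on a ball, with error $O(1/d)$, by polynomials of degree at most $d$. After a cutoff, we obtain a polynomial $V$ of degree at most $d$ with

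$$|V-N^2|+\|\nabla V-\nabla N^2\|\le C/d$$

on a ball containing $S$. Then $\min_q\dot V_q\le-c\|\mathbf x\|^2+C\|\mathbf x\|/d$ on $S$.

Take $d=\lceil C_1/\sigma\rceil$ with $C_1$ large. Then (2) holds with $\epsilon_Q=c\sigma^2$, and $\operatorname{osc}_IV\le C$. Kellogg's inequality, applied to the partial derivatives of $V$, allows $\epsilon_1=Cd^2$. The bounds on $\bar\epsilon$ and $\bar\delta$ follow. ∎

### Proof of Theorem 4

Let $P=V-\min_GV$, with $M_0$ and $H$ as in Lemma 4. By Lemma 3, $\operatorname{osc}_IV=\max_IP=M_0e^H$. Kellogg's inequality gives $|\dot V_q|\le Cd^2M_0$ on $\partial G$. Therefore

$$\epsilon_Q\le Cd^2M_0,\qquad\bar\epsilon\le Cd^2e^{-H}.$$

If $H>0$, the maximum of $P$ over $I$ is attained outside $G$. Mode 1 reaches the maximizer from a point of $\partial G$ in time at most $\ell_\sigma/a$, along an arc in $I\setminus G$. Taylor's theorem along this arc gives

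$$M_0e^H\le M_0+C\ell_\sigma d^2M_0+C\ell_\sigma^2\epsilon_1.$$

This inequality also holds when $H=0$. Divide by $M_0$ and use $1/M_0\le Cd^2/\epsilon_Q$. We obtain $e^H\le C\ell_\sigma^2d^2(1+\epsilon_1/\epsilon_Q)$, and hence

$$\bar\delta\le C\ell_\sigma^2d^2e^{-H}.$$

For $d\le1/\sigma$, both $\bar\epsilon$ and $\bar\delta$ are thus at most $C\sigma^{-3}e^{-H}$. By (9), $H\ge c(d\sigma)^{-\alpha/(1-\alpha)}-1$, which proves (3). The last claim follows by taking logarithms, and it is trivial for $d>1/\sigma$. ∎

## Appendix B: Benchmark

**System 1.** System (1) has $a=10$ and $\gamma=\pi/2$. We verify that $\Phi(\alpha)<0$ for $\alpha=0.99$. With $w=s^2$,

$$2\Phi(\alpha)=\int_0^\infty(R^\alpha-1)\,w^{-3/2}\,dw,\qquad R=\frac{\sqrt{1+w^2}\;e^{-10\arctan w}}{|1-w|}.$$

For $w\le1/2$, we have $\frac12\log(1+w^2)\le0.25w$, $\arctan w\ge0.92w$ and $-\log(1-w)\le1.39w$. Hence $R^\alpha\le e^{-7w}$ there.

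For $w\ge1/2$, we have $e^{-10\alpha\arctan w}<0.011$. On $[1/2,2]$, we use $\sqrt{1+w^2}\,w^{-3/2}\le\sqrt{10}$ and $\int_{1/2}^2|1-w|^{-\alpha}dw\le200$. On $[2,\infty)$, we use $\sqrt{1+w^2}/(w-1)\le\sqrt5$ and $\int_2^\infty w^{-3/2}dw=\sqrt2$. Together these give

$$\int_{1/2}^\infty R^\alpha w^{-3/2}\,dw\le0.011\cdot201\sqrt{10}<7.$$

Therefore

$$2\Phi(0.99)\le\int_0^\infty(e^{-7w}-1)\,w^{-3/2}\,dw+7=7-2\sqrt{7\pi}<0,$$

and $\alpha_*>0.99$.
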